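# RANK-DEPENDENT MULTIPLIERS AND THE LIMITS OF THE SCALE INVARIANCE PRINCIPLE FOR GAMMA PROCESSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The scale invariance principle of Ishwaran and Zarepour says that Poisson arrival times remain Poisson when multiplied by i.i.d. positive variables whose reciprocals have finite mean. We prove a converse. If independent multipliers, independent of the arrival times and none almost surely infinite, produce a Poisson process that is finite on bounded sets, then they are identically distributed. No moment or smoothness condition is needed. Examples show that the conclusion fails if one multiplier may be almost surely infinite, or if two may be dependent. We also determine which multivariate gamma processes, with the marginals used in the series, can be represented. Independent multipliers give exactly the homogeneous Lévy copulas. Dependent multipliers give exactly those whose densities along rays are lower semicontinuous and bounded below by a multiple of a gamma density.

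*Key words and phrases:* Functional equation, LePage series, Lévy copula, one-dependent sequence, trimmed subordinator.

## 1. Introduction.

Many random measures used in Bayesian nonparametrics are built from the arrival times $\Gamma_i=E_1+\cdots+E_i$, where the $E_i$ are i.i.d. $\exp(1)$ and $\Gamma_0=0$. Let $\{X_i\}$ be i.i.d. with a non-atomic law $P_0$ on a Polish space, independent of all other variables, and write $\varepsilon_x$ for the unit mass at $x$. Ferguson and Klass (1972) represent the gamma process as

$$G_{\alpha,\beta}=\sum_{i=1}^\infty N_{\alpha,\beta}^{-1}(\Gamma_i)\,\varepsilon_{X_i},\qquad N_{\alpha,\beta}(y)=\alpha\int_y^\infty s^{-1}e^{-s/\beta}\,ds .$$

Ishwaran and Zarepour (2009, Theorem 1) use the fact that $\{\Gamma_iV_i\}$ is again a homogeneous Poisson process when the $V_i$ are i.i.d. on $(0,\infty]$, independent of $\{\Gamma_i\}$, with $0<\mathrm E(V_1^{-1})<\infty$. They call this the scale invariance principle. With $N_j=N_{\alpha_j,\beta_j}$, $N_j^{-1}(\infty)=0$ and i.i.d. vectors $\mathbf V_i=(V_{i,1},\dots,V_{i,d})$, it yields the multivariate gamma process

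$$\mathbf G=\sum_{i=1}^\infty\Big(N_1^{-1}(\Gamma_iV_{i,1}),\dots,N_d^{-1}(\Gamma_iV_{i,d})\Big)\varepsilon_{X_i}.\tag{1.1}$$

The same invariance underlies the series of LePage (1981) for stable laws and of de Haan (1984) for max-stable processes; see also Rosiński (2001).

Converses of two kinds are known. One keeps the perturbations i.i.d. and asks which point processes they preserve (Liggett (1978) and Ruzmaikina and Aizenman (2005)). The other asks when two i.i.d. sequences of multipliers give the same series (Molchanov, Schmutz and Stucki (2014)). In both, the law of the perturbation does not depend on the rank of the point.

### 1.1. Multipliers that depend on rank

It is natural to try to enrich (1.1) by letting the law of $\mathbf V_i$ vary with $i$, so that large and small jumps are coupled differently. The marking theorem then no longer applies. Nor is there an obvious obstruction, because the multipliers reorder the points and the original ranks are not observed. We know of no earlier treatment of this question.

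Section 2 states that nothing can be gained with independent multipliers, none almost surely infinite: they must be i.i.d. Section 3 shows that both hypotheses are needed. Any fixed number of initial arrival times can be discarded and compensated for exactly, and the principle also holds for certain stationary, one-dependent, non-exchangeable sequences. Section 4 identifies the Lévy copulas that (1.1) can produce, with and without independence.

**Remark 1.** The proof of Theorem 1 is deferred to Section 5. Standard facts on Poisson processes (mapping, marking, thinning and factorial moments) can be found in Last and Penrose (2018).

## 2. A Converse to the Scale Invariance Principle

Let $\boldsymbol\infty=(\infty,\dots,\infty)$, $\mathscr E=(0,\infty]^d\setminus\{\boldsymbol\infty\}$ and $|u|=\min_j u_j$. A subset of $\mathscr E$ is *bounded* if $|u|$ is bounded on it. *Multipliers* are random vectors $\mathbf V_i\in(0,\infty]^d$, and the sequence $\{\mathbf V_i\}$ is always independent of $\{\Gamma_i\}$. Put

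$$Z_i=\Gamma_i\mathbf V_i,\qquad \Pi=\sum_{i:\,\mathbf V_i\ne\boldsymbol\infty}\varepsilon_{Z_i}.$$

We call $\{\mathbf V_i\}$ *admissible* if $\Pi$ is a Poisson random measure whose mean measure $\Lambda$ is nonzero and finite on bounded sets. The function

$$\nu(x)=\Lambda\{|u|\le x\}=\sum_i\mathbb P\{|Z_i|\le x\},\qquad x>0,$$

is then positive and continuous. We say that $\Lambda$ is *homogeneous* if $\Lambda(cB)=c\Lambda(B)$ for all $c>0$ and all Borel sets $B$.

**Theorem 1.** *Let $\{\mathbf V_i\}$ be an admissible sequence of independent multipliers.*

(i) *If $\mathbb P\{\mathbf V_i\neq\boldsymbol\infty\}>0$ for every $i$, then the $\mathbf V_i$ are identically distributed and $\mathrm E(|\mathbf V_1|^{-1})<\infty$.*

(ii) *Whether or not that condition holds, if $\nu(x)=O(x)$ as $x\to\infty$, then $\Lambda$ is homogeneous.*

### 2.1. Remarks

1. By the marking theorem, i.i.d. multipliers with $0<\mathrm E(|\mathbf V_1|^{-1})<\infty$ are admissible. Part (i) is therefore a characterization. It does not assume that $\Lambda$ has any particular form.

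2. Since $P_0$ is non-atomic, the series (1.1) determines $\Pi$. Take $d=1$ and independent multipliers, none almost surely infinite. If the series is a gamma process with any parameters, or any finite random measure whose atom sizes form a Poisson process, then the multipliers are i.i.d. The same holds for the LePage series $\sum W_i\Gamma_i^{-1/\alpha}\varepsilon_{X_i}$ with independent $W_i\ge0$, none almost surely zero; take $V_i=W_i^{-\alpha}$.

3. Every nonzero homogeneous $\Lambda$ that is finite on bounded sets arises from i.i.d. multipliers. In the coordinates $x=|u|$, $\omega=u/|u|$, it equals $c\,dx\,\sigma(d\omega)$ for a probability measure $\sigma$, and one takes $c\mathbf V_i\sim\sigma$. This is the usual spectral representation.

4. When some multipliers are almost surely infinite, part (ii) describes the resulting processes. We do not classify the multipliers themselves in that case.

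## 3. Further Invariance Principles

### 3.1. Trimmed series

Deleting the first $r$ terms of a Ferguson–Klass series gives a trimmed process (see Ipsen and Maller (2016) for the stable case). Independent multipliers can undo the trimming in law. Identities between single order statistics under random contraction were studied by Wesołowski and Ahsanullah (2004); the identity here concerns the whole configuration.

**Theorem 2.** *Fix an integer $r\ge1$. Let $V_1=\cdots=V_r=\infty$. Independently for $i>r$, let $V_i$ equal $1$ with probability $1-r/i$ and be uniform on $(0,1)$ otherwise. Then $\Pi$ is a unit rate Poisson process. In particular,*

$$\sum_{i>r}N_{\alpha,\beta}^{-1}(\Gamma_iV_i)\,\varepsilon_{X_i}\overset{\mathscr D}{=}G_{\alpha,\beta}.$$

**Proof.** The ratios $\Gamma_i/\Gamma_{i+1}$, $i\le m$, are independent of one another and of $\Gamma_{m+1}$, with densities $it^{i-1}$ on $(0,1)$. Hence the set

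$$S_n=\{Z_i/\Gamma_{r+n+1}:r<i\le r+n\}$$

is independent of $\Gamma_{r+n+1}$. We claim that it is a uniform sample of size $n$. Assume this for $n-1$, and note that $S_n=T\cdot(S_{n-1}\cup\{V_{r+n}\})$ with $T=\Gamma_{r+n}/\Gamma_{r+n+1}$. Considering the two cases for $V_{r+n}$, the density of the ordered points $x_1<\dots<x_n$ of $S_n$ is

$$n\,x_n^{r+n-1}\frac{(n-1)!}{x_n^{n-1}}+\int_{x_n}^1 r\,t^{r+n-1}\frac{n!}{t^n}\,dt=n!\,x_n^r+n!\,(1-x_n^r)=n!.$$

This proves the claim. For $f\ge0$ with bounded support, and $\Gamma=\Gamma_{r+n+1}$, it follows that

$$\mathrm E\exp\Big(-\sum_{r<i\le r+n}f(Z_i)\Big)=\mathrm E\Big(1-\frac1\Gamma\int_0^\Gamma(1-e^{-f})\Big)^n\longrightarrow\exp\Big(-\int_0^\infty(1-e^{-f})\Big),$$

because $\Gamma/n\to1$ almost surely. ∎

### 3.2. One-dependent multipliers

A sequence is *one-dependent* if $\{V_l:l<i\}$ is independent of $\{V_l:l>i\}$ for every $i$.

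**Theorem 3.** *Let $\mu$ be a law on $(0,\infty]$ with $\int v^{-1}\mu(dv)<\infty$ that dominates a positive multiple of Lebesgue measure on some open interval $I$. There are multipliers of each of the following kinds for which $\Pi$ has the same law as it has for i.i.d. multipliers with law $\mu$.*

(i) *The sequence $\{V_i\}$ is stationary and one-dependent with marginal law $\mu$, and is not exchangeable.*

(ii) *The variables $V_3,V_4,\dots$ are i.i.d. with law $\mu$ and independent of $(V_1,V_2)$, and $V_1$ does not have law $\mu$.*

**Proof.** Choose linearly independent $\psi_1,\psi_2,\psi_3\in C_c^\infty(I)$ with zero integrals, and let $D(v_1,v_2,v_3)=\det[\psi_a(v_b)]$. Let $\ell$ be a bounded density, with respect to $\mu$, of Lebesgue measure on $I$. Define

$$\kappa(v_1,v_2,v_3)=v_2\,\partial_2D(v_1,v_2,v_3)\,\ell(v_1)\ell(v_2)\ell(v_3),$$

with $\kappa=0$ off $I^3$. After rescaling $\psi_1$ we have $|\kappa|\le1/8$. The $\mu$-integral of $\kappa$ in any one variable is zero; for $v_2$, integrate by parts.

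Set $q_0=q_1=q_2=1$ and $q_n=q_{n-1}+\kappa(v_{n-2},v_{n-1},v_n)q_{n-3}$. By induction $q_n\ge q_{n-1}/2>0$, since the hypothesis gives $q_{n-3}\le4q_{n-1}$. (This argument is familiar from the local lemma; compare Shearer (1985).) Expanding the recursion,

$$q_n(v_1,\dots,v_n)=\sum_{\mathscr T}\prod_{\{i-1,i,i+1\}\in\mathscr T}\kappa(v_{i-1},v_i,v_{i+1}),\tag{3.1}$$

where $\mathscr T$ runs over families of disjoint triples of consecutive indices. Integrating out $v_i$ removes every family that covers $i$, leaving $q_{i-1}(v_1,\dots,v_{i-1})q_{n-i}(v_{i+1},\dots,v_n)$. The measures $q_n\mu^{\otimes n}$ therefore define a stationary one-dependent sequence with marginal $\mu$. It is not exchangeable, because $\kappa$ is nonzero and antisymmetric in $(v_1,v_3)$.

Let $g=e^{-f}$ with $0\le f\in C_c^\infty(0,\infty)$, and $g(\infty)=1$. Since $\partial_v[vg(tv)]=\partial_t[tg(tv)]$, integration by parts gives, for $0<s<u$,

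$$\int_s^u\!\!\int v_2\,\partial_2D\;g(sv_1)g(tv_2)g(uv_3)\,dv\,dt=-\Big[t\int D\,g(sv_1)g(tv_2)g(uv_3)\,dv\Big]_{t=s}^{t=u}=0.\tag{3.2}$$

Both boundary terms vanish because $D$ is antisymmetric. Given the other arrival times, $\Gamma_i$ is uniform on $(\Gamma_{i-1},\Gamma_{i+1})$. By (3.2), each nonempty family in (3.1) therefore contributes zero to $\mathrm E\prod_{i\le n}g(Z_i)$. The empty family gives the i.i.d. value, and letting $n\to\infty$ proves (i).

For (ii), choose $\psi_0\in C_c^\infty(I)$ with integral one, and let $D_0=\psi_1(v_1)\psi_0(v_2)-\psi_0(v_1)\psi_1(v_2)$. For small $\eta>0$, the measure $\mu^{\otimes2}+\eta\,v_1\partial_1D_0\,dv$ is a probability law with first marginal $\mu+\eta\,v\psi_1'(v)\,dv\ne\mu$. Take it as the law of $(V_1,V_2)$. Integrating over $\Gamma_1\in(0,u)$ as in (3.2) leaves $-u\int D_0\,g(uv_1)g(uv_2)\,dv=0$, so the perturbation again has no effect. ∎

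## 4. Multivariate Processes

We now allow arbitrary dependence among the multipliers. Write $u=x\omega$ with $x=|u|$, and put $\chi(x)=xe^{-x}$.

**Theorem 4.** *Let $\Lambda$ be a nonzero measure on $\mathscr E$, finite on bounded sets. It is the mean measure of some admissible sequence if and only if*

$$\Lambda(dx,d\omega)=\lambda(x,\omega)\,dx\,\sigma(d\omega),\tag{4.1}$$

*where $\sigma$ is $\sigma$-finite, $\lambda$ is measurable, and for $\sigma$-almost every $\omega$ the function $\lambda(\cdot,\omega):(0,\infty)\to(0,\infty]$ is lower semicontinuous and at least $c\chi^m$ for some $c>0$ and integer $m\geq1$, both depending on $\omega$.*

**Proof.** For necessity, let $\sigma=\sum_i2^{-i}\,\mathbb P\{\mathbf V_i\ne\boldsymbol\infty,\ \mathbf V_i/|\mathbf V_i|\in\cdot\}$. Disintegrate the law of $\mathbf V_i$ on $\mathscr E$ as $\mu_i(\omega,dv)\sigma(d\omega)$. Then (4.1) holds with

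$$\lambda(x,\omega)=\sum_i\int\frac{x^{i-1}e^{-x/v}}{(i-1)!\,v^i}\,\mu_i(\omega,dv).$$

This is lower semicontinuous in $x$ by Fatou's lemma. For almost every $\omega$, some $\mu_i(\omega,\cdot)$ charges a compact subset of $(0,\infty)$, which gives the lower bound.

For sufficiency we first write $\lambda$ as a sum of gamma densities. We use a successive approximation of the kind used for Poisson kernels by Bonsall and Walsh (1989). Fix a function $w>0$ with $\int w(|u|)\Lambda(du)<\infty$. Let $\mathscr L$ consist of the functions $\lambda$ with $\int\lambda w<\infty$ that agree almost everywhere with a lower semicontinuous function bounded below by some $c\chi^m$. Let $\mathscr H$ be the countable set of finite positive rational combinations of the densities of $\Gamma_k/b$, for integers $k,b\ge1$. We claim that each $\lambda\in\mathscr L$ admits $h\in\mathscr H$ with

$$h\le\lambda/2\ \text{ a.e.},\qquad\int hw>\tfrac13\int\lambda w.\tag{4.2}$$

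By lower semicontinuity there is $f\in C_c(0,\infty)$ with $0\le f\le\lambda$ a.e. and $\int fw\ge0.9\int\lambda w$. The approximants of Szász (1950),

$$f_b(x)=\sum_kf(k/b)\,e^{-bx}(bx)^k/k!,$$

converge to $f$ uniformly on compact sets. Since $k!\ge(k/e)^k$, the Poisson weight with $k/b=s$ is at most $[e^{s-x}(x/s)^s]^b$. For $s$ in the support of $f$ and $x$ outside a fixed compact interval, this is at most $\chi(x)^{\delta b}$ for some $\delta>0$. There are $O(b)$ terms and $\chi\le1/e$. Hence $|f_b-f|\le0.05\,c\chi^m$ everywhere for large $b$. The function $0.4f_b$, with its coefficients rounded down slightly, satisfies (4.2).

Whenever (4.2) holds, $\lambda-h=\max(\lambda-h,\lambda/2)$ a.e., so $\lambda-h\in\mathscr L$. Iterating gives $\lambda=\sum_nh_n$ a.e. If we always choose the first suitable $h$ in an enumeration of $\mathscr H$, the choices are measurable in $\omega$. Thus

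$$\Lambda=\int\mathbb P\{\Gamma_k\mathbf v\in\cdot\}\,\rho(dk,d\mathbf v)$$

for a measure $\rho$ on $\mathbb N\times\mathscr E$. It is $\sigma$-finite because $\int\mathrm E\,w(\Gamma_k|\mathbf v|)\,d\rho<\infty$.

Let $\{(k_j,\mathbf v_j)\}$ enumerate a Poisson process with mean measure $\rho$. Independently give each index $i$ color $j$ with probability $2^{-j}$, all independently of $\{\Gamma_i\}$. Set $\mathbf V_i=2^{-j}\mathbf v_j$ if $i$ is the $k_j$th index of color $j$, and $\mathbf V_i=\boldsymbol\infty$ otherwise. The arrival times of the different colors form independent Poisson processes of rates $2^{-j}$. Given $\{(k_j,\mathbf v_j)\}$, the points of $\Pi$ are therefore independent, with the laws of $\Gamma_{k_j}\mathbf v_j$. By marking and mapping, $\Pi$ is Poisson with mean measure $\Lambda$. ∎

### 4.1. Attainable Lévy copulas

Consider a multivariate gamma process with base measure $P_0$, whose jump vectors form a Poisson process with marginal tails $N_1,\dots,N_d$. Let $\Lambda$ be the image of its Lévy measure under $y\mapsto(N_1(y_1),\dots,N_d(y_d))$. The distribution function of $\Lambda$ is the Lévy copula (Kallsen and Tankov (2006)).

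**Corollary 1.** *This process has the law of* (1.1)*, with the same $N_j$, for some independent multipliers if and only if $\Lambda$ is homogeneous. It has that law for some, possibly dependent, multipliers if and only if $\Lambda$ satisfies the condition of Theorem 4.*

**Proof.** The series has the required law exactly when the multipliers are admissible with mean measure $\Lambda$. The marginals of $\Lambda$ are Lebesgue, so $\nu(x)\le d\cdot x$. Apply Theorem 1(ii), item 3 of Section 2.1, and Theorem 4. ∎

### 4.2. Two bivariate examples

Take $N_1=N_2=N_{1,1}=N$. The bivariate gamma law of Kibble (1941) has Laplace transform $(1+s+t+(1-\theta)st)^{-1}$, $0<\theta<1$, and is infinitely divisible (Vere-Jones (1967)). With $b=1/(1-\theta)$, its Laplace exponent is

$$\log\Big(1+\frac sb\Big)+\log\Big(1+\frac tb\Big)+\sum_{n\ge1}\frac{\theta^n}{n}\Big[1-\Big(\frac{b^2}{(b+s)(b+t)}\Big)^n\Big].$$

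The common jumps have finite positive mass, so $\Lambda$ is not homogeneous. No independent multipliers produce this process.

Dependent multipliers do produce it. Write $y_j=N^{-1}(u_j)$. On the two boundary rays $\Lambda$ has density $e^{-(b-1)y_j}$. In the interior it has a lower semicontinuous density that is at least $\theta b^2y_1y_2e^{-(b-1)(y_1+y_2)}$. Since $y_j\ge ce^{-u_j}$ and $e^{-y_j}\ge\min(u_j,1/e)$, Theorem 4 applies.

In contrast, let two gamma processes share their jumps larger than one and have independent smaller jumps. On the diagonal ray $\Lambda$ has density $I\{x<N(1)\}$. By Theorem 4, no multipliers at all produce this process.

## 5. Proof of Theorem 1

Throughout this section the multipliers are independent and admissible. We first show that $\Lambda$ is a sum of measures that scale with exponents at least one. This controls $\Pi$ near the origin, where the contribution of the first few ranks can be isolated. That contribution satisfies a functional equation, which we then solve.

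### 5.1. A lower bound on growth

**Lemma 1.** *For every $0<\gamma<1$, $\int_1^\infty x^{-\gamma}\nu(dx)=\infty$.*

**Proof.** Replacing $\mathbf V_i$ by $|\mathbf V_i|$, we may take $d=1$. For bounded $f$ with $f(\infty)=0$, put

$$f_i(t)=\mathrm Ef(tV_i),\qquad\|f\|^2=\sum_i\mathrm E\,f_i(\Gamma_i)^2\le\int f^2d\nu .$$

Let $f\ge0$ be $C^1$ on $[0,\infty)$ with compact support, and write $\dot f(x)=xf'(x)$. Conditioning on $\{\Gamma_i\}$ gives

$$\int f^2d\nu=\operatorname{Var}\Pi(f)=\operatorname{Var}\Big(\sum_if_i(\Gamma_i)\Big)+\int f^2d\nu-\|f\|^2.$$

Thus $\|f\|^2=\lim_n\operatorname{Var}F_n$, where $F_n=\sum_{i\le n}f_i(\Gamma_i)$.

Let $h(t)$ be the change in $F_n$ when an arrival is inserted at $t$. The Poincaré inequality for square integrable Poisson functionals states that $\operatorname{Var}F_n\le\mathrm E\int h^2dt$ (Last and Penrose (2018, Theorem 18.7)). The function $h$ is bounded and continuous, and vanishes beyond $\Gamma_n$. On $(\Gamma_{i-1},\Gamma_i)$, $i\le n$, it satisfies $th'(t)=(\dot f)_i(t)$. Integration by parts and Cauchy–Schwarz give Hardy's inequality $\int h^2\le4\int(th')^2$. Since $\mathbb P\{\Gamma_{i-1}<t<\Gamma_i\}$ is the density of $\Gamma_i$ at $t$, we obtain

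$$\|f\|\le2\|\dot f\|.\tag{5.1}$$

Apply this to $f^R(x)=(1+x)^{-\gamma/2}\psi(x/R)$, where $\psi$ is smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty)$. We have $|\dot f^R|\le(\gamma/2)f^R+Cx^{-\gamma/2}I\{x\ge R\}$, so (5.1) gives

$$(1-\gamma)\|f^R\|\le2C\Big(\int_R^\infty x^{-\gamma}\nu(dx)\Big)^{1/2}.$$

The left side is positive and nondecreasing in $R$. The integral must therefore diverge. ∎

### 5.2. Scaling of the mean measure

Let $p_i=\mathbb P\{\mathbf V_i\ne\boldsymbol\infty\}$. For $0<z<1$, define independent multipliers $\mathbf V_i^z$ by multiplying the law of $\mathbf V_i$ on $\mathscr E$ by $z/(1-p_i+zp_i)$ and placing the remaining mass at $\boldsymbol\infty$.

**Lemma 2.** *The sequence $\{\mathbf V_i^z\}$ is admissible, with mean measure $B\mapsto z\Lambda(c_zB)$ for a constant $0<c_z<\infty$.*

**Proof.** Let $K(x)=\Pi\{|u|\le x\}$, and let $\mathbb Q_R$ have density proportional to $z^{K(R)}$ with respect to $\mathbb P$. Under $\mathbb Q_R$, the restriction of $\Pi$ to $\{|u|\le R\}$ is Poisson with mean measure $z\Lambda$.

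The density is nondecreasing in the independent variables $E_i$ and $|\mathbf V_i|$. By the inequality of Harris (1960), bounded nondecreasing functions of independent variables are nonnegatively correlated. Hence the events $\{|Z_i|\le x\}$, $\{|\mathbf V_i|\le x\}$ and $\{\Gamma_i\le x\}$ are no more likely under $\mathbb Q_R$ than under $\mathbb P$.

If $\Gamma_m>y$ and $K(x)\ge m$, then some $i\ge m$ has $|Z_i|\le x$, and so $|\mathbf V_i|\le x/y$. For $R\ge x$ it follows that

$$\mathbb Q_R\{\Gamma_m>y\}\le\mathbb P\{\text{Poisson}(z\nu(x))<m\}+\sum_i\min\big(\mathbb P\{|Z_i|\le x\},\mathbb P\{|\mathbf V_i|\le x/y\}\big).$$

Let $y\to\infty$ and then $x\to\infty$, noting that $\nu(x)\to\infty$ by Lemma 1. Each $\Gamma_m$ is thus tight in $(0,\infty)$ under $\mathbb Q_R$ as $R\to\infty$.

Fix $n$, and define $\mathbb Q_R'$ in the same way from the count $K'(R)$ over indices $i>n$. Under $\mathbb Q'_R$, the block $(\Gamma_i/\Gamma_{i+1},\mathbf V_i)_{i\le n}$ has its original law and is independent of $\Gamma_{n+1}$. The density $d\mathbb Q_R/d\mathbb Q_R'$ is proportional to $z^{K(R)-K'(R)}$ and lies in $[z^n,z^{-n}]$. So $\Gamma_{n+1}$ is also tight under $\mathbb Q_R'$, and with probability tending to one,

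$$K(R)-K'(R)=\#\{i\le n:\mathbf V_i\ne\boldsymbol\infty\}.$$

Consequently, along a subsequence, the $\mathbb Q_R$-law of $(\Gamma_i,\mathbf V_i)_{i\ge1}$ converges to that of a sequence $(\tilde\Gamma_i,\mathbf V_i^z)_{i\ge1}$ with two properties. The successive ratios of $\{\tilde\Gamma_i\}$ have their original law. For each $n$, the first $n$ ratios, the first $n$ multipliers and $\tilde\Gamma_{n+1}$ are mutually independent.

It follows that $L=\lim\tilde\Gamma_n/n$ exists in $(0,\infty)$ and is independent of all ratios and multipliers. Moreover $\{\tilde\Gamma_i/L\}$ is a function of the ratios with the law of $\{\Gamma_i\}$. The bound $\sum_{i>n}\mathbb Q_R\{|Z_i|\le x\}\le\sum_{i>n}\mathbb P\{|Z_i|\le x\}$ lets us pass to the limit in Laplace functionals. Thus, with $L$ independent of the other variables, the points $L\Gamma_i\mathbf V_i^z$ form a Poisson process with mean measure $z\Lambda$.

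It remains to show that $L$ is constant. By the strong law and Fubini's theorem, almost every value $l$ of $L$ satisfies

$$\#\{i:\Gamma_i|\mathbf V_i^z|\le y\}/\nu(ly)\to z\quad\text{a.s. as }y\to\infty.$$

Two distinct such values would give $\nu(cy)/\nu(y)\to1$ for some $c>1$. Then $\nu(y)=O(y^{1/4})$, contrary to Lemma 1. ∎

**Lemma 3.** *For each positive value $p$ taken by the $p_i$, let $\Lambda_p$ be the mean measure of the points $Z_i$ with $p_i=p$. There is $\beta_p\ge1$ such that $\Lambda_p(cB)=c^{\beta_p}\Lambda_p(B)$ for all $c>0$ and all Borel $B$.*

**Proof.** Let $0\le f\le1$ have bounded support, and put $w=1-z$. By Lemma 2 and the factorial moments of a Poisson process,

$$\sum_{i_1,\dots,i_k\text{ distinct}}\frac{\mathrm E\prod_lf(Z_{i_l})}{\prod_l(1-wp_{i_l})}=\Big(\sum_i\frac{\mathrm Ef(Z_i)}{1-wp_i}\Big)^k,\qquad0<w<1.$$

The numerators are summable, so both sides are holomorphic, and equal, on $\mathbb C\setminus[1,\infty)$. Take $w=1/p+\mathrm i\eta$ with $0<\eta\le1$. The ratio $(1-wp)/(1-wp_i)$ has modulus at most $2$ and tends to $I\{p_i=p\}$ as $\eta\to0$. Multiplying by $(1-wp)^k$ and using dominated convergence shows that the points with $p_i=p$ have factorial moments $\Lambda_p(f)^k$. Hence $\mathrm E\prod_{p_i=p}(1-f(Z_i))=e^{-\Lambda_p(f)}$, and these points alone form a Poisson process.

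Setting all other multipliers equal to $\boldsymbol\infty$ therefore gives another admissible independent sequence. Lemma 2 for this sequence gives constants $c'_z$ with

$$\Lambda_p(c'_z\,\cdot)=(1-p+zp)^{-1}\Lambda_p,\qquad 0<z<1.$$

The numbers $c$ for which $\Lambda_p(c\,\cdot)$ is a multiple of $\Lambda_p$ form a closed subgroup of $(0,\infty)$. It is uncountable, so it is the whole group. The multiple is continuous and multiplicative in $c$, hence equals $c^{\beta_p}$. Lemma 1 gives $\beta_p\ge1$. ∎

If $\nu(x)=O(x)$ at infinity, then every $\beta_p$ equals one. Since $\Lambda=\sum_p\Lambda_p$, this proves Theorem 1(ii). In all cases, with $C=\nu(1)$,

$$\nu(x)\le Cx,\qquad 0<x\le1.\tag{5.2}$$

### 5.3. Points near the origin

Now let $d=1$ and assume that $a_i=\mathrm E(V_i^{-1})>0$ for all $i$. As before $f_i(t)=\mathrm Ef(tV_i)$, so that $\int f_i=a_i\int f$.

**Lemma 4.** *Every $a_i$ is finite. For $0\le f\in C_c(0,\infty)$ and $k\ge1$,*

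$$A_k:=\int_{0<t_1<\dots<t_k}f_1(t_1)\cdots f_k(t_k)\,dt=\frac1{k!}\Big(a_1\int f\Big)^k.\tag{5.3}$$

**Proof.** For $i>n$ let $Z_i^{(n)}=(\Gamma_i-\Gamma_n)V_i\le Z_i$. These variables are independent of $\mathscr F_n=\sigma(\Gamma_i,V_i:i\le n)$. Let $M_m^{(n)}(x)$ count the $m$-element subsets of $\{i>n:Z_i^{(n)}<x\}$.

*Step 1: a moment bound.* We show that

$$a_1\cdots a_n\,\mathrm EM_m^{(n)}(x)\le C^{n+m}x^m,\qquad x\le1.\tag{5.4}$$

Put $x_l=\delta^{n+1-l}$ with $0<\delta<1$. By (5.2) and the Poisson factorial moments,

$$\frac1{x_1\cdots x_n}\,\mathrm E\Big[I\{Z_l\le x_l,\ l\le n\}\binom{\#\{i>n:Z_i<x\}}{m}\Big]\le C^{n+m}x^m.$$

The vector $(\Gamma_1,\dots,\Gamma_n)$ has density $e^{-t_n}I\{t_1<\dots<t_n\}$. Substituting $t_l=x_ls_l/V_l$ turns the left side into

$$\mathrm E\int_{(0,1)^n}\frac{e^{-t_n}I\{t_1<\dots<t_n\}}{V_1\cdots V_n}\binom{\#\{i>n:Z_i^{(n)}+t_nV_i<x\}}{m}\,ds,$$

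with integrand zero if one of $V_1,\dots,V_n$ is infinite. Otherwise, as $\delta\to0$, the indicator tends to one and $t_n\to0$. Fatou's lemma gives (5.4). Taking $m=0$ shows that all $a_i$ are finite.

*Step 2: the early ranks.* Assume $f\le1$, with support in $(0,b)$, and let $\epsilon<\min(1,1/(2b))$. Write $[j]=\{1,\dots,j\}$ and

$$\xi_J=\prod_{i\in J}\epsilon^{-1}f(Z_i/\epsilon),\qquad T_{m,n}=\sum_{|J|=m,\ J\cap[n]=\emptyset}\xi_J .$$

With $\lambda_\epsilon=\epsilon^{-1}\int f(x/\epsilon)\nu(dx)\le Cb$, the Poisson property gives

$$\frac{\lambda_\epsilon^k}{k!}=\sum_{J\subset[n],\ |J|\le k}\mathrm E(\xi_JT_{k-|J|,n}).\tag{5.5}$$

Let $g_J$ be the density of $(\Gamma_i)_{i\in J}$, so that $\mathrm E\xi_J=\int\prod_{i\in J}f_i(t_i)\,g_J(\epsilon t)\,dt$. This density is a product of gamma densities of the increments, with integer shapes, and is at most one. By dominated convergence as $\epsilon\to0$, $\mathrm E\xi_J\to A_j$ if $J=[j]$, where $A_0=1$.

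For every other $J$, some increment has shape at least two, and $\mathrm E\xi_J\to0$. Since $T_{m,n}\le\epsilon^{-m}M_m^{(n)}(b\epsilon)$, independence and (5.4) show that these other sets contribute $o(1)$ to (5.5) for fixed $n$.

*Step 3: the late ranks.* We show that, for fixed $j$ and $m$,

$$\lim_{n\to\infty}\limsup_{\epsilon\to0}\big|\mathrm E(\xi_{[j]}T_{m,n})-A_j\,\mathrm ET_{m,n}\big|=0.\tag{5.6}$$

We may take $j,m\ge1$. Let $T'$ be $T_{m,n}$ with each $Z_i$ replaced by $Z_i^{(j)}$. Put $r=n-j$, $S=\Gamma_n-\Gamma_j$ and

$$\varpi(s)=\sup\{|f(x')-f(x)|:x\le x'\le(1+s)x\}.$$

Then $\varpi\le1$ and $\varpi(0+)=0$. For $i>n$ we have $Z_i^{(j)}\le Z_i\le(1+\Gamma_j/S)Z_i^{(j)}$. Therefore

$$|T_{m,n}-T'|\le m\,\varpi(\Gamma_j/S)\,\epsilon^{-m}M,$$

where $M$ counts the $m$-element subsets of $\{i>n:Z_i^{(j)}<b\epsilon\}$.

On $[0,r/2]$, the density of $S$ is at most $(\sqrt e/2)^r$ times that of $S/2$. Also $Z_i^{(j)}=(S+\Gamma_i-\Gamma_n)V_i$, with $S$ independent of the remaining variables, and halving $S$ reduces this by a factor of at most two. Hence

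$$\mathrm E(M;\,S\le r/2)\le(\sqrt e/2)^r\,\mathrm EM_m^{(j)}(2b\epsilon).$$

By (5.4) there is a constant $C'$, free of $n$ and $\epsilon$, such that

$$\mathrm E\big(|T_{m,n}-T'|\,\big|\,\mathscr F_j\big)\le C'\big[\varpi(2\Gamma_j/r)+(\sqrt e/2)^r\big].$$

The expectation of the right side tends to zero as $n\to\infty$. This remains true, uniformly in $\epsilon$, after multiplication by $\xi_{[j]}$, since $\mathrm E\xi_{[j]}$ is bounded and

$$\mathrm E\big[\xi_{[j]}\varpi(2\Gamma_j/r)\big]\le\int\prod_{l\le j}f_l(t_l)\,\varpi(2t_j/r)\,dt\to0.$$

As $T'$ is independent of $\xi_{[j]}$ and has bounded mean, (5.6) follows.

*Step 4: factorization.* Choose a sequence $\epsilon\to0$ along which $\lambda_\epsilon\to\lambda$ and $\mathrm ET_{m,n}\to B_{m,n}$ for all $m,n$. The $B_{m,n}$ decrease in $n$ to limits $B_m\ge0$, with $B_0=1$. Steps 2 and 3 give

$$\lambda^k/k!=\sum_{j=0}^kA_jB_{k-j},\qquad k\ge0.$$

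In particular $A_k,B_k\le\lambda^k/k!$. Thus $\sum A_kz^k$ and $\sum B_kz^k$ are entire functions of exponential type whose product is $e^{\lambda z}$. We finish as in the proof of the theorem of Raikov (1938). The first function has no zeros, so by Hadamard's factorization theorem it equals $e^{A_1z}$. This is (5.3). ∎

### 5.4. A functional equation

For complex $u$ write $s_u(t)=\sin(ut)/(ut)$, with $s_0=1$.

**Lemma 5.** *Let $\Phi$ and $\Psi$ be even and holomorphic near zero, with $\Phi(0)=\Psi(0)=1$. Suppose that, for small $t_1,t_2,t_3$ with sum zero,*

$$\sum_{\sigma}t_{\sigma(2)}\Phi(t_{\sigma(1)})\Psi(t_{\sigma(3)})=0,\tag{5.7}$$

*the sum being over permutations of $\{1,2,3\}$. Then either $\Phi=\Psi=1$, or for some nonzero complex $u,v$,*

$$\Phi=\frac{s_{u+v}}{s_us_v},\qquad\Psi=\frac{s_{u-v}}{s_us_v}.\tag{5.8}$$

**Proof.** Put $P=(\Phi+\Psi)/2=\sum P_kt^k$ and $Q=(\Phi-\Psi)/2=\sum Q_kt^k$. Equation (5.7) says that $\mathcal F(P)=\mathcal F(Q)$, where

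$$\mathcal F(P)=t_3P(t_1)P(t_2)+t_1P(t_2)P(t_3)+t_2P(t_3)P(t_1).$$

Let $\pi_k=t_1^k+t_2^k+t_3^k$ and $\tau=t_1t_2t_3$. On the plane $\pi_1=0$, the quotient $\pi_{2n+1}/\tau$ is a polynomial. We use the following values, with $m$ even.

| | at $(1,-1,0)$ | at $(1,1,-2)$ |
|---|---|---|
| $\pi_{2n+1}/\tau$ | $2n+1$ | $4^n-1$ |
| $\sum_{i<j}(t_it_j)^{m-1}$ | $-1$ | $1-2^m$ |
| $\pi_{2n-2}$, for $n\ge2$ | $2$ | $4^{n-1}+2$ |

If $P_{2n}t^{2n}$ is the lowest nonconstant term of $P$, then the lowest term of $\mathcal F(P)$ is $-P_{2n}\pi_{2n+1}\neq0$. So $Q=0$ forces $P=1$.

Otherwise let $Q_mt^m$ be the lowest term of $Q$, where $m\ge2$ is even. The lowest term of $\mathcal F(Q)$ is $Q_m^2\tau\sum_{i<j}(t_it_j)^{m-1}$, and this must be proportional to $\pi_{2m+1}$. The table gives $2m+1=2^m+1$, so $m=2$.

For $n\ge3$, the part of $\mathcal F(P)-\mathcal F(Q)$ of degree $2n+1$ is

$$-P_{2n}\pi_{2n+1}+Q_2Q_{2n-2}\,\tau\pi_{2n-2}$$

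plus terms involving only earlier coefficients. For $n\ge4$, the polynomials $\pi_{2n+1}$ and $\tau\pi_{2n-2}$ are linearly independent: their ratio is $n+\frac12>4$ at the first point of the table and less than $4$ at the second. Degrees $3$, $5$ and $7$ determine $P_2,P_4,P_6$ from $Q_2,Q_4$, and each later degree determines $(P_{2n},Q_{2n-2})$. There is thus at most one solution with given $Q_2\ne0$ and $Q_4$.

The pairs (5.8) are solutions. For $u\ne\pm v$ they are constant multiples of $t(\cot vt\pm\cot ut)$, and (5.7) follows from

$$\cot x\cot y+\cot y\cot z+\cot z\cot x=1,\qquad x+y+z=0.$$

The cases $u=\pm v$ follow by continuity. From $\log(\sin x/x)=-x^2/6-x^4/180-\cdots$ we find $Q_2=-uv/3$ and $Q_4=-uv(u^2+v^2)/45$. Every pair $(Q_2,Q_4)$ with $Q_2\ne0$ arises in this way. ∎

### 5.5. Completion of the proof

We first prove Theorem 1(i) for $d=1$. Let $\mu_l$ be the law of $-\log V_l$ under the probability measure $(a_lV_l)^{-1}d\mathbb P$, and let $\phi_l$ be its characteristic function. If $g(y)=e^yf(e^y)$, then $e^yf_l(e^y)=a_l(g*\mu_l)(y)$. Define

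$$I_{r,k}(g_1,\dots,g_k)=\sum_\sigma\int_{y_1<\dots<y_k}\prod_{l=1}^k(g_{\sigma(l)}*\mu_{r+l})(y_l)\,dy,$$

summing over permutations of $[k]$. Polarization of (5.3), followed by approximation in $L^1(\mathbb R)$, gives the case $r=0$ of

$$a_1\cdots a_{r+k}\,I_{r,k}(g_1,\dots,g_k)=a_1^{r+k}\prod_l\int g_l.\tag{5.9}$$

When $g_1$ is translated to $-\infty$, dominated convergence shows that $I_{r,k}$ tends to $(\int g_1)\,I_{r+1,k-1}(g_2,\dots,g_k)$. So (5.9) holds for every $r\geq 0$. The case $k=1$ shows that all the $a_l$ are equal.

Now take $g_l=H_l'$ with $H_l$ Schwartz functions, so that the right side of (5.9) vanishes. We write the argument for $r=0$; it is the same for every $r$. For $k=2$ and $k=3$, integrating out all variables but $y_2$ gives

$$\sum_\sigma\int(H_{\sigma(1)}*\mu_1)(H_{\sigma(2)}'*\mu_2)=0,\qquad\sum_\sigma\int(H_{\sigma(1)}*\mu_1)(H'_{\sigma(2)}*\mu_2)(H_{\sigma(3)}*\mu_3)=0.$$

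Apply Parseval's formula. As the Fourier transforms of the $H_l$ are arbitrary Schwartz functions, we obtain

$$\phi_1(t)\phi_2(-t)=\phi_1(-t)\phi_2(t),\tag{5.10}$$

$$\sum_\sigma t_{\sigma(2)}\,\phi_1(t_{\sigma(1)})\phi_2(t_{\sigma(2)})\phi_3(t_{\sigma(3)})=0,\qquad t_1+t_2+t_3=0.\tag{5.11}$$

Near zero put $\Phi=\phi_1/\phi_2$ and $\Psi=\phi_3/\phi_2$. By (5.10) and its shifted version, these functions are even and real for real $t$. Since $a_l<\infty$, the function

$$\phi_l(t)=a_l^{-1}\,\mathrm E\big(V_l^{-1-\mathrm it};V_l<\infty\big)$$

is continuous on the strip $0\le\operatorname{Im}t<1$ and holomorphic inside it. By Schwarz reflection, $\Phi$ and $\Psi$ extend holomorphically to a full neighborhood of zero. Dividing (5.11) by $\prod_l\phi_2(t_l)$ gives (5.7), so Lemma 5 applies.

Suppose that (5.8) holds. Then $\Psi=1+uvt^2/3+\cdots$ is not constant. Apply Lemma 5 to the next triple $(\phi_2,\phi_3,\phi_4)$. Its first ratio is $\phi_2/\phi_3=1/\Psi$, which must equal $s_{u'+v'}/(s_{u'}s_{v'})$ for some nonzero $u',v'$. Hence

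$$s_{u-v}\,s_{u'+v'}=s_u\,s_v\,s_{u'}\,s_{v'}.$$

Multiply by $t^4$. The right side becomes a nonzero linear combination of exponentials. The left side becomes $t^j$ times such a combination, with $j\ge2$. This contradicts the linear independence of the functions $t^je^{ct}$.

Therefore $\phi_1=\phi_2$ on a real interval. By reflection and the identity theorem they agree throughout the strip, so $\mu_1=\mu_2$. In the same way $\mu_{r+1}=\mu_{r+2}$ for every $r$. Since the $a_l$ are equal, the laws of the $V_l$ agree on $(0,\infty)$, and hence on $(0,\infty]$.

Finally, let $d$ be arbitrary. For a Borel set $\Omega$ of directions put

$$|u|_\Omega=|u|\big(1+I\{u/|u|\in\Omega\}\big),\qquad|\boldsymbol\infty|_\Omega=\infty.$$

This map commutes with scaling, so the scalar sequence $\{|\mathbf V_i|_\Omega\}$ is admissible by the mapping theorem. By the case $d=1$ it is identically distributed. The same is true of $\{|\mathbf V_i|\}$, and $\mathrm E(|\mathbf V_1|^{-1})<\infty$. Subtracting the two identities in law shows that the finite signed measure on $(0,\infty)$ given by

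$$B\mapsto\mathbb P\{|\mathbf V_i|\in B,\ \mathbf V_i/|\mathbf V_i|\in\Omega\}-\mathbb P\{|\mathbf V_1|\in B,\ \mathbf V_1/|\mathbf V_1|\in\Omega\}$$

is invariant under doubling. It is therefore zero. As $\Omega$ is arbitrary, $\mathbf V_i$ and $\mathbf V_1$ have the same law. ∎
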